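# Compressed Distributed Nash Equilibrium Seeking without Damping the Consensus Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that exchange compressed differences are usually stabilized by a consensus step-size that shrinks with the compression quality $\delta$. We ask whether this damping is necessary in the compressed distributed Nash equilibrium seeking (C-DNES) algorithm of Chen, Wu, Yi, Huang and Shi. For the class of contractive compressors, the answer is decided by detailed balance. If the weight matrix is reversible and the reference points are updated slowly, the consensus step-size can approach exactly $1/(1+\sqrt{1-\delta})$ times its uncompressed limit. For every other weight matrix, the largest admissible step-size is $\Theta(\delta)$, however the reference points are tuned. Sparsifiers such as Top-$k$ and rescaled unbiased quantizers escape this obstruction, and need no damping on any strongly connected directed graph. Finally, for symmetric weights, evaluating the gradients at the reference points gives the time constant $O(\kappa^2(n+\delta^{-2})/\lambda_2)$, where $n$ is the number of players, $\kappa$ the condition number and $\lambda_2$ the spectral gap. The cost of compression is then additive.

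## I. INTRODUCTION

Many resource allocation problems in networks are noncooperative games in which a player can only talk to its neighbors. To find a Nash equilibrium (NE), each player estimates the joint action, averages this estimate with those of its neighbors, and takes a gradient step in its own coordinate. Such schemes converge linearly on undirected [2] and directed [3] graphs, and accelerated versions are available [4].

The messages grow with the number of players, so it is attractive to compress them. Chen et al. [1] proposed C-DNES, in which a player transmits the compressed difference between its estimate and a reference point. Event-triggered [5] and finite-bit [6] schemes followed. Besides the gradient step-size, C-DNES has a consensus step-size $\gamma$, as in CHOCO-Gossip [7], and a reference step-size $\alpha$, as in DIANA [8] and LEAD [9].

In all analyses of this mechanism that we know to cover arbitrarily coarse compression, $\gamma$ is reduced as the compression quality $\delta$ decreases [1], [7], [9]–[11]. This slows down the entire algorithm. The conditions in [1] and [9] also force $\gamma$ to be small when $\alpha$ is small. Existing methods without damping need accurate compressors [12], linear projections shared across each edge [13], or at least order $1/\delta$ transmissions per step [14]. Yet the experiments in [1] use $\gamma=1$.

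We therefore ask: *on which networks can C-DNES keep a consensus step-size that does not depend on the compressor?* The answer comes from the regime $\alpha\ll\gamma$. Our contributions are as follows.

1. We give a frequency-domain test for the pairs $(\alpha,\gamma)$ that work for all games and all $\delta$-contractive compressors. It is necessary and sufficient, apart from the case of equality (Theorem 1).
2. We show that a compressor-independent $\gamma$ exists if and only if the weight matrix is reversible. We compute the supremum of $\gamma$ exactly in that case, and show that it is $\Theta(\delta)$ otherwise (Theorem 2).
3. For sparsifiers and for rescaled unbiased compressors, we prove linear convergence with $\gamma=1$ on every strongly connected directed graph (Theorem 3).
4. For symmetric weights, we give a variant of C-DNES whose rate bound keeps its uncompressed order for all $\delta\ge n^{-1/2}$ (Theorem 4). On well-connected graphs, C-DNES with $\alpha=1$ provably loses a factor $1/\delta$ (Proposition 1).

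A range of free compression is known in decentralized optimization for unbiased compressors [15]. Theorem 4 also covers biased ones. Our proofs use exponentially weighted small-gain estimates, as in [16]. The converse in Theorem 1 adapts the separation argument behind the necessity of scaled small-gain conditions [17], [18].

*Notations:* $\|\cdot\|$ is the Euclidean or Frobenius norm, $\mathbf e_i$ is the $i$-th unit vector, and $\odot$ is the entrywise product. For a positive vector $v$ and a matrix $Y$ with rows $y_i$, let $\|Y\|_v^2=\sum_i v_i\|y_i\|^2$. For an $n\times n$ matrix acting as an operator, $\|\cdot\|_v$ is the induced norm. The letter $c$ denotes positive constants that may change from line to line.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Network Model

There are $n\ge2$ agents, and $w_{ij}\ge0$ is the weight that agent $i$ gives to agent $j$.

**Assumption 1.** The matrix $W=[w_{ij}]$ is row-stochastic, its graph is strongly connected, and $w_0=\min_i w_{ii}>0$.

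Let $\pi$ be the positive probability vector with $\pi^\top W=\pi^\top$. The agents do not use $\pi$ in their updates. We call $W$ *reversible* if $\pi_iw_{ij}=\pi_jw_{ji}$ for all $i,j$. Symmetric weights are reversible, and so are equal-neighbor weights on undirected graphs. In the reversible case, $I-W$ has real eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n<2$.

Uncompressed averaging with the matrix $I-\gamma(I-W)$ reaches consensus exactly when $0<\gamma<\gamma_0$, where
$$\gamma_0=\min_\lambda \frac{2\operatorname{Re}\lambda}{|\lambda|^2}>1$$
and $\lambda$ ranges over the nonzero eigenvalues of $I-W$. For reversible $W$, $\gamma_0=2/\lambda_n$.

### B. Compressors

Fix $\delta\in(0,1)$ and put $\varepsilon=\sqrt{1-\delta}$, so that $\varepsilon\le1-\delta/2$. Compressors may differ between agents and iterations, and they use fresh randomness at each iteration.

**Assumption 2.** Every compressor is *$\delta$-contractive*, that is,
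$$\mathbb E\|\mathcal C(x)-x\|^2\le(1-\delta)\|x\|^2\quad\text{for all }x.\tag{1}$$

Each compressor allowed in [1] satisfies (1) after division by its scaling constant. We single out two subfamilies.

1. **Sparsifiers:** $\mathcal C(x)=m\odot x$, where $m$ has entries in $[0,1]$ and may be random and depend on $x$. Top-$k$ is an example.
2. **Rescaled unbiased compressors:** $\mathbb E\,\mathcal C(x)=\delta x$. An unbiased quantizer with relative variance $C$, divided by $1+C$, is an example with $\delta=1/(1+C)$.

### C. Problem Statement

Agent $i$ chooses $x_i\in\mathbb R^p$. Its cost $J_i(x_i,x_{-i})$ is convex and differentiable in $x_i$. The game mapping $F$ has blocks $F_i=\nabla_iJ_i$, and its zeros are the NE.

**Assumption 3.** The mapping $F$ is $L$-Lipschitz. There are an NE $x^\star$ and $\mu>0$ such that $\langle F(x),x-x^\star\rangle\ge\mu\|x-x^\star\|^2$ for all $x$.

We write $\kappa=L/\mu\ge1$. Assumptions 1–3 hold throughout.

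## III. COMPRESSED DISTRIBUTED NASH EQUILIBRIUM SEEKING

### A. The Algorithm

The $i$-th rows of $X,H\in\mathbb R^{n\times np}$ are agent $i$'s estimate $x_{(i)}$ of the joint action and its reference point. The matrix $\tilde F(X)$ has $F_i(x_{(i)})^\top$ in block $i$ of row $i$, and zeros elsewhere. With compression applied row by row, C-DNES [1] is
$$\begin{aligned}
Q^k&=\mathcal C^k(X^k-H^k),\\
H^{k+1}&=H^k+\alpha Q^k,\\
X^{k+1}&=X^k-\gamma(I-W)(H^k+Q^k)-\gamma\eta\tilde F(X^k).
\end{aligned}\tag{2}$$
Only $Q^k$ is transmitted, since $WH^k$ can be updated recursively. Let $X^\star=\mathbf 1(x^\star)^\top$.

**Definition 1.** A pair $(\alpha,\gamma)\in(0,1]\times(0,\gamma_0)$ is *admissible* for a family of compressors if the following holds. For every $p$ and every game, there is $\eta_0>0$ such that $\mathbb E\|X^k-X^\star\|^2\to0$ for all $\eta\in(0,\eta_0]$, all initial values and all choices of compressors from the family. The pair is *$\delta$-admissible* if it is admissible for the family of all $\delta$-contractive compressors.

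Let $\gamma^\star(\delta)$ be the supremum of $\gamma$ over all $\delta$-admissible pairs. Let $\gamma_1^\star(\delta)$ be the supremum over those with $\alpha=1$.

### B. The Algorithm as a Feedback Loop

In the proofs we translate the variables so that $x^\star=0$. Put
$$B=\gamma(I-W),\quad P=I-B,\quad s=\gamma\eta,$$
$$D^k=X^k-H^k,\quad E^k=D^k-Q^k,\quad G^k=\tilde F(X^k).$$
For a matrix $Y$, write $\bar y=Y^\top\pi$ and $Y_\perp=Y-\mathbf 1\pi^\top Y$. The updates in (2) are equivalent to
$$X^{k+1}=PX^k+BE^k-sG^k,\qquad D^{k+1}=(1-\alpha)D^k+\alpha E^k+X^{k+1}-X^k.\tag{3}$$

Let $R(z)=(zI-P)^{-1}$ and $S(z)=(z-1)/(z-1+\alpha)$. For zero initial values, the $z$-transform of (3) gives
$$X=R(BE-sG),\qquad H=-R\big(\alpha SE+s(1-S)G\big),\qquad D=TE-sSRG,\tag{4}$$
where
$$T(z)=\big(B+\alpha S(z)I\big)R(z)=I-\frac{(z-1)^2}{z-1+\alpha}R(z).\tag{5}$$

The simple pole of $R$ at $z=1$ cancels in $T$, $SR$ and $(I-\mathbf 1\pi^\top)R$. The remaining poles are among $1-\alpha$ and the other eigenvalues of $P$, all of which lie inside the unit circle. The responses of $D$, $X_\perp$ and $H_\perp$ to the initial values involve only these modes. Define
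$$\Gamma(\alpha,\gamma)=\inf_{v>0}\ \max_{|z|=1}\|T(z)\|_v.\tag{6}$$

**Remark 1.** When $\alpha$ and $\eta$ are small and $H$ is nearly consensual, $D^{k+1}\approx D^k-B\,\mathcal C^k(D^k)$. The consensus step then acts directly on the vector being compressed. Theorems 2 and 3 identify when this feedback is stabilizing.

## IV. CONVERGENCE ANALYSIS

All our convergence results have the form
$$\mathbb E\|X^k-X^\star\|^2=O(\rho^{2k}),\qquad \rho=1-\tfrac14\gamma\eta\mu\pi_{\min}.\tag{7}$$
For a random sequence $Y$ and a horizon $K$, let
$$[\![Y]\!]_v^2=\sum_{k=0}^K\rho^{-2k}\,\mathbb E\|Y^k\|_v^2,$$
and omit $v$ for the unweighted norm. We write $a\le_+b$ if $a\le b+c_0$ for an *additive* constant $c_0$ that does not depend on $K$. To prove (7), it suffices to bound $[\![X]\!]$ uniformly in $K$. Since compression acts row by row, (1) gives
$$[\![E]\!]_v\le\varepsilon[\![D]\!]_v\quad\text{for every }v>0.\tag{8}$$

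### A. Technical lemmas

**Lemma 1.** Let $\Psi$ be a proper rational matrix with all poles in $|z|<\rho$. Let $Y$ be the response of $\Psi$ to $U$, plus a deterministic sequence that is $O(\sigma^k)$ for some $\sigma<\rho$. Then
$$[\![Y]\!]_v\le_+\max_{|z|=\rho}\|\Psi(z)\|_v\,[\![U]\!]_v.$$

*Proof.* By causality we may set $U^k=0$ for $k>K$. Apply Parseval's identity to $\rho^{-k}U^k$ on each sample path, take expectations, and use the triangle inequality. ∎

We will often use the elementary bounds
$$|z-1+\alpha|\ge\alpha/2,\quad|1-S(z)|\le2,\quad|S(z)|\le3\qquad\text{for }|z|\ge1-\alpha/2.\tag{9}$$

Let $g^k\in\mathbb R^{np}$ stack the diagonal blocks of $G^k$. Put $\Delta^k=g^k-F(\bar x^k)$ and $\chi=\pi_{\max}/\pi_{\min}$. The next lemma does not depend on where the gradients in $G^k$ are evaluated. Its proof uses a norm weighted by $\pi$, an idea found in [3], [19].

**Lemma 2.** If $s\pi_{\max}L^2\le\mu$, then $[\![\bar x]\!]\le_+(4\chi/\mu)[\![\Delta]\!]$ and $[\![G]\!]\le_+5\chi\kappa[\![\Delta]\!]$.

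*Proof.* Let $\Pi=\operatorname{Diag}(\pi)\otimes I_p$ and $\|y\|_*^2=y^\top\Pi^{-1}y$. Since $\pi^\top B=0$, we have $\bar x^{k+1}=\bar x^k-s\Pi g^k$. By Assumption 3,
$$\|y-s\Pi F(y)\|_*^2\le\|y\|_*^2-(2s\mu-s^2\pi_{\max}L^2)\|y\|^2\le(1-s\mu\pi_{\min})\|y\|_*^2.$$
Hence
$$\|\bar x^{k+1}\|_*\le(2\rho-1)\|\bar x^k\|_*+s\sqrt{\pi_{\max}}\,\|\Delta^k\|.$$
The filter $1/(z-2\rho+1)$ has gain $1/(1-\rho)$ on $|z|=\rho$. Lemma 1 and $\|y\|\le\sqrt{\pi_{\max}}\|y\|_*$ give the first bound. The second follows from $\|G^k\|\le L\|\bar x^k\|+\|\Delta^k\|$. ∎

**Lemma 3.** Fix $\alpha$, $\gamma$ and the game. For all sufficiently small $s$, the iterates of (2) satisfy
$$[\![X]\!]+[\![G]\!]\le_+c_1[\![D]\!],\qquad[\![H_\perp]\!]\le_+c_2\big(\alpha[\![D]\!]+s[\![G]\!]\big).$$
Here $c_1$ depends only on $W,\gamma,\mu,L$, and $c_2$ only on $W,\gamma$.

*Proof.* For $\rho$ near $1$, the matrix $(I-\mathbf 1\pi^\top)R$ is bounded on $|z|=\rho$ in terms of $W$ and $\gamma$. Thus (4), (8), (9) and Lemma 1 give the second bound, as well as
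$$[\![X_\perp]\!]\le_+c\big([\![D]\!]+s[\![G]\!]\big).$$
Each $F_i$ is $L$-Lipschitz, so $\|\Delta^k\|\le L\|X^k_\perp\|$. Lemma 2 then gives $[\![X]\!]+[\![G]\!]\le_+c[\![X_\perp]\!]$. Combine the two inequalities and absorb the term $cs[\![G]\!]$. ∎

**Lemma 4.** If $\|A\|_\pi\le1$ and $t\in(0,1)$, then
$$\|Y-t(I-A)Y\|_\pi^2\le\|Y\|_\pi^2-t(1-t)\|(I-A)Y\|_\pi^2.$$
The hypothesis holds for every row-stochastic $A$ with $\pi^\top A=\pi^\top$, and for its adjoint $A^\dagger$ in the $\pi$-weighted inner product.

*Proof.* The left side equals $(1-t)\|Y\|_\pi^2+t\|AY\|_\pi^2-t(1-t)\|(I-A)Y\|_\pi^2$. The last claim follows from Jensen's inequality. ∎

The following estimate is the main step for the two special families of compressors.

**Lemma 5.** Let $\gamma=1$. Suppose that all compressors are sparsifiers, or that all are rescaled unbiased. Define
$$\Phi^k=D^{k+1}-D^k+BQ^k,\qquad\Sigma=\sum_{k=0}^K\rho^{-2k}\,\mathbb E\langle\bar q^k,\bar d^k\rangle.$$
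There are $c_3,c_4>0$ and $\rho_0<1$, depending only on $W$, $\delta$ and the family, such that for $\rho\in[\rho_0,1)$,
$$[\![D]\!]^2\le_+c_3\Sigma+c_4[\![\Phi]\!]^2.$$

*Proof.* See the Appendix. ∎

### B. Main results

**Theorem 1.** Let $(\alpha,\gamma)\in(0,1]\times(0,\gamma_0)$.

(a) If $\varepsilon\Gamma(\alpha,\gamma)<1$, the pair is $\delta$-admissible, and (7) holds for all sufficiently small $\eta$.

(b) If $\varepsilon\Gamma(\alpha,\gamma)>1$, the pair is not $\delta$-admissible. More precisely, take $p=2$ and $J_i=\|x_i\|^2/2$. For every sufficiently small $\eta$, there are deterministic, time-invariant $\delta$-contractive compressors and initial values for which $\|X^k\|$ grows geometrically.

*Proof.* (a) Choose $v>0$ and $q<1$ such that $\varepsilon\|T(z)\|_v<q$ on the unit circle. For small $s$, this also holds on $|z|=\rho$, and $SR$ is bounded there uniformly in $s$. By (4), (8) and Lemmas 1 and 3,
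$$[\![D]\!]_v\le_+(q+cs)[\![D]\!]_v.$$
If $q+cs<1$, then $[\![D]\!]$ is bounded in $K$. By Lemma 3, so is $[\![X]\!]$.

(b) For $|z|\ge1$ and $u\in\mathbb C^n$, let $\phi(z,u)\in\mathbb R^n$ have entries $\varepsilon^2|[T(z)u]_i|^2-|u_i|^2$. We claim that the convex cone generated by the vectors $\phi(z,u)$ with $|z|=1$ contains a strictly positive vector.

If it does not, separation gives a nonzero $v\ge0$ with $v^\top\phi(z,u)\le0$ for all such $z,u$. Suppose that $v_j=0<v_i$. Taking $u=\mathbf e_j$ shows that $[T]_{ij}$ vanishes on the unit circle, so $[R]_{ij}\equiv0$ by (5). This is impossible, because $R(z)=((z-1+\gamma)I-\gamma W)^{-1}$ has positive entries for real $z>1$. Thus $v>0$ and $\varepsilon\Gamma\le1$, a contradiction.

By Carathéodory's theorem for cones and the homogeneity of $\phi$ in $u$, there are $n$ pairs $(z_l,u_l)$ with $|z_l|=1$ and
$$\sum_{l=1}^n\phi(z_l,u_l)>0\quad\text{entrywise}.\tag{10}$$
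By continuity, we may multiply all $z_l$ by a common $\sigma>1$ and keep (10).

We place the $l$-th frequency in the estimates of the action of player $l$. Identify $\mathbb R^2$ with $\mathbb C$, so that $X\in\mathbb C^{n\times n}$ and $\tilde F(X)$ is the diagonal part of $X$. Put
$$y_l=(z_lI-P+s\mathbf e_l\mathbf e_l^\top)^{-1}Bu_l,\qquad d_l=\frac{\alpha u_l+(z_l-1)y_l}{z_l-1+\alpha}.$$
The matrices $X^k,D^k,E^k$ with columns $z_l^ky_l$, $z_l^kd_l$, $z_l^ku_l$ solve (3). As $s\to0$, $d_l\to T(z_l)u_l$. Hence, for small $s$, (10) shows that the rows satisfy
$$\|E_i^k\|=\sigma^k\|E_i^0\|<\varepsilon\sigma^k\|D_i^0\|=\varepsilon\|D_i^k\|.\tag{11}$$

For fixed $i$, the points $D_i^k$ have distinct norms. Set $\mathcal C_i(D_i^k)=D_i^k-E_i^k$, and $\mathcal C_i(x)=x$ at all other points. These compressors satisfy (1) and generate the trajectory above.

If $X^0=0$, then $|d_l|\le|u_l|$ entrywise for every $l$, which contradicts (11). Therefore $\|X^k\|=\sigma^k\|X^0\|\to\infty$. ∎

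We can now answer the question of the introduction.

**Theorem 2.** (a) If $W$ is reversible, then
$$\gamma^\star(\delta)=\frac{\gamma_0}{1+\sqrt{1-\delta}},\qquad\gamma_1^\star(\delta)=\gamma_0\,\frac{1-\sqrt{1-\delta}}{1+\sqrt{1-\delta}}.$$
Every $\gamma<\gamma^\star(\delta)$ forms a $\delta$-admissible pair with every sufficiently small $\alpha$.

(b) If $W$ is not reversible, there is $C_W$ such that, for all $\delta\in(0,1)$,
$$\delta/10\le\gamma_1^\star(\delta)\le\gamma^\star(\delta)\le C_W\delta.$$

In particular, a single $\gamma$ can serve all $\delta$ if and only if $W$ is reversible, and then $\gamma=\gamma_0/2$ does.

*Proof.* (a) The matrix $B$ is self-adjoint in the $\pi$-weighted inner product. So $\|T(z)\|_\pi$ equals the spectral radius of $T(z)$, and $v=\pi$ is optimal in (6). The eigenvalues of $T(z)$ are
$$t_b(z)=\frac{b+\alpha S(z)}{z-1+b},\qquad b=\gamma\lambda_j\in[0,2).$$
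On the unit circle, $|t_0|=\alpha/|z-1+\alpha|\le1$ and $|S|\le2$. For $b>0$ we obtain
$$\frac b{2-b}\le|t_b(-1)|\le\max_{|z|=1}|t_b(z)|\le\frac{b+2\alpha}{\min\{b,2-b\}}.\tag{12}$$
If $\gamma\lambda_n<2/(1+\varepsilon)$, then $\varepsilon\Gamma<1$ for all small $\alpha$. If $\gamma\lambda_n>2/(1+\varepsilon)$, then $\varepsilon\Gamma>1$ for all $\alpha$. Theorem 1 gives the value of $\gamma^\star$.

For $\alpha=1$ and any $W$, (5) becomes
$$zT(z)=I+B-BR(z)B.\tag{13}$$
For $b>0$, the map $z\mapsto zt_b(z)=1+b-b^2/(z-1+b)$ is a real Möbius transformation. It sends the unit circle to the circle with diameter $[1,(2+b)/(2-b)]$. Hence $\Gamma(1,\gamma)=(2+\gamma\lambda_n)/(2-\gamma\lambda_n)$, which gives $\gamma_1^\star$.

(b) *1) Lower bound.* Take $\alpha=1$ and $\gamma\le\delta/10$. For $|z|=1$ and $u\in\mathbb C^n$, let $y=R(z)Bu$ and $m=\max\{\|By\|_\pi,\|B^\dagger y\|_\pi\}$. Lemma 4, applied to $W$ and $W^\dagger$, gives
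$$|\langle y,Py\rangle_\pi|\le\tfrac12\|y\|_\pi^2+\tfrac12\min\{\|Py\|_\pi^2,\|P^\dagger y\|_\pi^2\}\le\|y\|_\pi^2-\frac{1-\gamma}{2\gamma}m^2.$$
Therefore
$$\frac{1-\gamma}{2\gamma}m^2\le|\langle y,(zI-P)y\rangle_\pi|=|\langle B^\dagger y,u\rangle_\pi|\le m\|u\|_\pi.$$
By (13), $\Gamma\le1+2\gamma+2\gamma/(1-\gamma)\le1+\delta/2$. Thus $\varepsilon\Gamma<1$.

*2) Upper bound.* We show that
$$\Gamma(\alpha,\gamma)\ge1+c\gamma\quad\text{on }(0,1]\times(0,\gamma_0),\tag{14}$$
with $c$ depending only on $W$. Put $\Lambda=I-W$ and $a=\alpha/\gamma$. For real $\omega\ne0$, the value of $T$ at $z=1+\mathrm i\gamma\omega$ is
$$T_a(\omega)=I+\frac{\omega^2}{a+\mathrm i\omega}(\mathrm i\omega I+\Lambda)^{-1}.$$
The matrix $T$ is analytic on $|z|\ge1$, including at infinity. By the maximum principle,
$$\Gamma(\alpha,\gamma)\ge\hat\Gamma(a):=\inf_{v>0}\sup_{\omega\ne0}\|T_a(\omega)\|_v.$$

We claim that there are $a_0,c>0$ with $\hat\Gamma(a)\ge1+c$ for $a\le a_0$. Otherwise, there are $a_m\to0$ and probability vectors $v_m\to v$ such that $\sup_\omega\|T_{a_m}(\omega)\|_{v_m}\le1+1/m$. For fixed $\omega$, we have $T_{a_m}(\omega)\to\Lambda(\mathrm i\omega I+\Lambda)^{-1}$. In the limiting seminorm, it follows that
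$$\|\Lambda y\|_v^2\le\|\mathrm i\omega y+\Lambda y\|_v^2\quad\text{for all }y\in\mathbb C^n,\ \omega\ne0.$$
Expanding the right side gives
$$\omega^2\|y\|_v^2+2\omega\operatorname{Im}\big(y^*\operatorname{Diag}(v)\Lambda y\big)\ge0.$$
Letting $\omega\to0$ from both sides shows that the imaginary part vanishes for all $y$. So $\operatorname{Diag}(v)\Lambda$ is symmetric, that is, $v_iw_{ij}=v_jw_{ji}$. Summing over $i$ gives $v=\pi$. Then $W$ is reversible, a contradiction.

For $a\ge a_0$, choose an eigenvalue $\lambda\ne0$ of $\Lambda$ with $\operatorname{Im}\lambda\le0$. Fix $\omega=(a_0\operatorname{Re}\lambda/2)^{1/2}>0$. The corresponding eigenvalue of $T_a(\omega)$ has real part
$$1+\omega^2\,\frac{a\operatorname{Re}\lambda-\omega(\omega+\operatorname{Im}\lambda)}{(a^2+\omega^2)|\lambda+\mathrm i\omega|^2}\ge1+\frac ca,$$
because the numerator is at least $a\operatorname{Re}\lambda/2$. Hence $\hat\Gamma(a)\ge1+c/a$. Since $1/a\ge\gamma$ and $\gamma<\gamma_0$, the two cases together prove (14).

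By Theorem 1(b), a $\delta$-admissible pair satisfies $c\gamma\le1/\varepsilon-1$, which is at most $\delta$ when $\delta\le1/2$. For $\delta>1/2$ we have $\gamma<2\gamma_0\delta$. ∎

**Remark 2.** On a reversible network, tuning $\alpha$ enlarges the range of $\gamma$ by exactly $1/(1-\varepsilon)\approx2/\delta$ over the choice $\alpha=1$. The factor $(1-\varepsilon)/(1+\varepsilon)$ in $\gamma_1^\star$ also appears in the optimal step-size of centralized error feedback [20].

The compressors in Theorem 1(b) are adapted to the network. The next theorem shows that two standard families cannot cause this instability when $\alpha$ is small.

**Theorem 3.** For every $W$ and $\delta$ there is $\alpha_0>0$ with the following property. For every $\alpha\in(0,\alpha_0]$, the pair $(\alpha,1)$ is admissible for the $\delta$-contractive sparsifiers, and also for the rescaled unbiased compressors. In both cases, (7) holds for all sufficiently small $\eta$.

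*Proof.* In this proof, $c$ depends only on $W$ and $\delta$. Given $\alpha$ and the game, take $s$ so small that Lemmas 3 and 5 apply, $sc_1\le\alpha^2$, and $1-\rho^2\le\alpha^2$. Then
$$s[\![G]\!]\le_+\alpha^2[\![D]\!],\qquad[\![Q]\!]\le2[\![D]\!].$$
By (2), $\Phi^k=-\alpha Q^k-BH_\perp^k-sG^k$. Lemma 3 therefore gives $[\![\Phi]\!]^2\le_+c\alpha^2[\![D]\!]^2$.

Next, $\bar d^{k+1}=\bar d^k-\alpha\bar q^k-s\bar g^k$, where $\bar g^k=(G^k)^\top\pi$. Expanding the square and applying Young's inequality yields
$$2\alpha\langle\bar q^k,\bar d^k\rangle\le\|\bar d^k\|^2-\|\bar d^{k+1}\|^2+\alpha^2\|\bar d^k\|^2+\frac{s^2}{\alpha^2}\|\bar g^k\|^2+\|\alpha\bar q^k+s\bar g^k\|^2.$$
Multiply by $\rho^{-2k}$, take expectations and sum. The first two terms contribute at most $\|\bar d^0\|^2+(1-\rho^2)[\![D]\!]^2$. Hence $\Sigma\le_+c\alpha[\![D]\!]^2$.

Lemma 5 now gives $[\![D]\!]^2\le_+c\alpha[\![D]\!]^2$. Choose $\alpha_0\le1$ with $c\alpha_0<1$, and conclude by Lemma 3. ∎

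Theorems 1 and 3 require a small $\eta$, so they do not by themselves give a faster algorithm. We obtain one by evaluating each gradient at the reference point. By (4), the compression error reaches $H_\perp$ only through a factor $\alpha$. This change needs no additional memory or communication.

**Theorem 4.** Let $W$ be symmetric, and replace $\tilde F(X^k)$ by $\tilde F(H^k)$ in (2). Take
$$\gamma=\frac12,\qquad\alpha=\frac{\delta\lambda_2}{24},\qquad\eta=\frac{\mu\lambda_2}{800L^2\xi^2},\qquad\text{where }\xi=1+\frac1{\delta\sqrt n}.$$
Then, for all $\delta$-contractive compressors, (7) holds with the time constant
$$\frac1{1-\rho}=\frac{6400\,\kappa^2}{\lambda_2}\Big(\sqrt n+\frac1\delta\Big)^2.$$

*Proof.* Equations (3)–(5) and Lemma 2 hold with $G^k=\tilde F(H^k)$ and $\chi=1$. Put $\beta=\lambda_2/2$. The nonzero eigenvalues $b$ of $B$ lie in $[\beta,1)$, and
$$\alpha=\frac{\delta\beta}{12},\qquad1-\rho\le\frac{\alpha\delta}8\le\frac{\delta\beta}{96},\qquad\frac{s\kappa L}\beta=\frac1{800\xi^2}.$$

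On $|z|=\rho$ we have $|z-1+b|\ge b-(1-\rho)$. So $R$ has operator norm at most $2/\beta$ on the orthogonal complement of $\mathbf 1$. Moreover, by (9),
$$|t_0|\le\frac1{1-\delta/8},\qquad|t_b|\le\frac{b+3\alpha}{b-(1-\rho)}\le\frac{1+\delta/4}{1-\delta/96}.$$
Since $\varepsilon\le1-\delta/2$, the operator norm of $\varepsilon T$ on this circle is at most $1-\delta/5$.

*1) Gradient bound.* By (4), (8) and (9),
$$[\![H_\perp]\!]\le_+\frac\delta2[\![D]\!]+\frac{4s}\beta[\![G]\!].$$
Comparing $g^k$ with $F(\bar h^k)$, and then $F(\bar h^k)$ with $F(\bar x^k)$, gives
$$\|\Delta^k\|\le L\|H^k_\perp\|+L\|\bar d^k\|\le L\|H_\perp^k\|+\frac L{\sqrt n}\|D^k\|.$$
By Lemma 2, $[\![G]\!]\le_+5\kappa L\delta\xi[\![D]\!]+\frac1{40}[\![G]\!]$. Thus
$$[\![G]\!]\le_+6\kappa L\delta\xi[\![D]\!].$$

*2) Closing the loop.* Each column of $G^k$ has at most one nonzero entry, so $\|\mathbf 1\pi^\top G^k\|=\|G^k\|/\sqrt n$. The filter $SR$ has gain at most $2/\alpha$ along $\mathbf 1$, and at most $6/\beta$ on the complement. Also,
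$$\frac6\beta+\frac2{\alpha\sqrt n}\le\frac{24\xi}\beta.$$
The last equation of (4) therefore gives
$$[\![D]\!]\le_+\Big(1-\frac\delta5\Big)[\![D]\!]+\frac{24s\xi}\beta[\![G]\!]\le_+\Big(1-\frac\delta5+\frac{144\,\delta}{800}\Big)[\![D]\!].$$
The coefficient equals $1-\delta/50$. Hence $[\![D]\!]$ is bounded in $K$, and so are $[\![G]\!]$, $[\![H_\perp]\!]$, $[\![\Delta]\!]$ and $[\![\bar x]\!]$. Finally, $X=\mathbf 1\bar x^\top+H_\perp+D_\perp$. ∎

No choice of the other step-sizes gives such a bound for C-DNES with $\alpha=1$.

**Proposition 1.** Let $W$ be symmetric, $p=1$, $J_i=x_i^2/2$ and $\delta\in(0,1]$. Suppose that (2), with $\alpha=1$ and some $\gamma,\eta>0$, converges to $X^\star$ for all $\delta$-contractive compressors and all initial values. Then its worst-case time constant is at least $(n-1)\lambda_n/(2\delta)$.

*Proof.* Take $\mathcal C(x)=(1+\varepsilon)x$, so that $E^k=-\varepsilon D^k$. By (3), the first column of $X$ has a mode $z^k$ with $z\le-1$ whenever the symmetric matrix
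$$(z-1)I+\frac{(1+\varepsilon)z}{z+\varepsilon}B+s\mathbf e_1\mathbf e_1^\top$$
is singular. This matrix is negative definite as $z\to-\infty$. Convergence forces it to stay so up to $z=-1$. Hence $\gamma\lambda_n<2(1-\varepsilon)/(1+\varepsilon)\le2\delta$.

With the identity compressor, the first column is multiplied at each step by $P-s\mathbf e_1\mathbf e_1^\top$. The Rayleigh quotient of this matrix at $\mathbf 1-\mathbf e_1$ is at least $1-\gamma/(n-1)$. So it has an eigenvalue that is at least $1-2\delta/((n-1)\lambda_n)$. ∎

## V. EXAMPLES

*Three agents.* Let $U$ be the $3\times3$ cyclic shift, and take $\gamma=1$.

For the undirected triangle $W=\frac12I+\frac14(U+U^\top)$, we have $\lambda_2=\lambda_3=3/4$ and $\Gamma(1,1)=11/5$. The choice $\alpha=1$ thus fails to be $\delta$-admissible as soon as $\delta<96/121$. By (12), the choice $\alpha=3\delta/16$ is $\delta$-admissible for every $\delta$.

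For the directed triangle $W=\frac12(I+U)$, the matrix $T(e^{\mathrm i\pi/3})$ has the eigenvalue $1+2/(e^{2\pi\mathrm i/3}+\alpha)$. Its squared modulus is
$$\frac{\alpha^2+3\alpha+3}{\alpha^2-\alpha+1}\ge3.$$
So no pair $(\alpha,1)$ is $\delta$-admissible when $\delta<2/3$, even though $W$ is doubly stochastic. By Theorem 3, C-DNES with Top-1 nevertheless converges on this graph for small $\alpha$ and $\eta$.

*Many agents.* Consider symmetric weights with $\lambda_2$ bounded away from zero, and the game of Proposition 1. Let $\delta=n^{-1/2}$, which is the quality of keeping $\sqrt n$ out of $n$ coordinates. The worst-case time constants are as follows.

| Method | Time constant | Source |
|---|---|---|
| Uncompressed iteration (2), any step-sizes | $\Omega(n)$ | Proposition 1 with $\delta=1$ |
| C-DNES with $\alpha=1$, any $\gamma,\eta$ | $\Omega(n^{3/2})$ | Proposition 1 |
| Small $\alpha$, gradients at the reference points | $O(n)$ | Theorem 4 |

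## VI. CONCLUSION AND FUTURE WORK

Slow reference points can replace consensus damping in C-DNES. This works for all contractive compressors exactly on reversible networks, and for sparsifiers and rescaled unbiased compressors on all strongly connected networks. For symmetric weights, a small change to the algorithm makes the cost of compression additive.

Several questions remain. The value of $\alpha_0$ that our proof gives for sparsifiers is exponentially small in $1/\delta$ and in the network size, and we do not know whether a polynomial value suffices for Top-$k$. Theorem 3 does not cover the norm-sign compressor. Theorem 4 is a comparison with uncompressed gradient play, and we make no claim of optimality among accelerated or multi-round methods.

## VII. APPENDIX

In both proofs $B=I-W$, and the constants $c$ depend only on $W$ and $\delta$.

### A. Proof of Lemma 5 for rescaled unbiased compressors

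Write $Q^k=\delta D^k+Z^k$, and let $\mathbb E_k$ denote expectation given the past. Then $\mathbb E_kZ^k=0$, and (1) gives $\mathbb E_k\|Z^k\|_\pi^2\le\delta(1-\delta)\|D^k\|_\pi^2$. Put
$$A=I-\delta B,\qquad V(Y)=\sum_{j\ge0}\|A^jY_\perp\|_\pi^2\le c\|Y\|_\pi^2.$$

Apply Lemma 4 to the matrix $(W-w_0I)/(1-w_0)$ with $t=\delta(1-w_0)$. This gives
$$\|BY\|_\pi^2\le\frac{1-w_0}{\delta(1-\delta)}\big(\|Y\|_\pi^2-\|AY\|_\pi^2\big).$$
Summing over $Y=A^jZ^k$ yields $\mathbb E_kV(BZ^k)\le(1-w_0)\|D^k\|_\pi^2$. We also have $V(AD)=V(D)-\|D\|_\pi^2+\|\bar d\|^2$. Since $D^k-BQ^k=AD^k-BZ^k$,
$$\mathbb E_kV(D^k-BQ^k)\le V(D^k)-w_0\|D^k\|_\pi^2+\|\bar d^k\|^2.$$

Now use $V(Y+\Phi)\le(1+\theta)V(Y)+(1+1/\theta)V(\Phi)$ with a small $\theta>0$, and take $\rho$ close to $1$. We obtain
$$\mathbb EV(D^{k+1})\le\rho^2\,\mathbb EV(D^k)-\frac{w_0}2\mathbb E\|D^k\|_\pi^2+\mathbb E\|\bar d^k\|^2+c\,\mathbb E\|\Phi^k\|^2.$$
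Multiply by $\rho^{-2k}$ and sum. The terms in $V$ telescope, and $\mathbb E\langle\bar q^k,\bar d^k\rangle=\delta\,\mathbb E\|\bar d^k\|^2$. This proves the claim. ∎

### B. Proof of Lemma 5 for sparsifiers

A column $d^k$ of $D^k$ obeys
$$d^{k+1}=A_kd^k+f^k,\qquad A_k=I-BM_k=(I-M_k)+WM_k.$$
Here $M_k$ is diagonal with entries in $[0,1]$, and $f^k$ is the corresponding column of $\Phi^k$. The matrix $A_k$ is nonnegative, its diagonal entries are at least $w_0$, and $\pi^\top A_k=\pi^\top$. It is therefore nonexpansive in the norm $|y|_1=\sum_i\pi_i|y_i|$. It moves mass between nodes, like the push step of [21].

Let $y_\pm$ be the positive and negative parts of $y$. Define
$$\begin{aligned}
\psi(y,M)&=|My|_1|y|_1-(\pi^\top My)(\pi^\top y)\\
&=2(\pi^\top My_+)(\pi^\top y_-)+2(\pi^\top My_-)(\pi^\top y_+)\ge0.
\end{aligned}$$
We show that $\psi$ is small on average, because masses of opposite signs cannot keep moving without cancelling. Steps 1 and 2 hold on each sample path, for arbitrary $M_k$.

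*1) The unperturbed recursion.* We claim that for every $\theta>0$ there is $N=N(W,\theta)$ such that every solution of $y^{k+1}=A_ky^k$ satisfies
$$\sum_{k<N}\psi(y^k,M_k)\le\theta N|y^0|_1^2.\tag{15}$$

We have $y_\pm^{k+1}=A_ky_\pm^k-a^k$, where $a^k=\min\{A_ky_+^k,A_ky_-^k\}\ge0$ entrywise. Each mass $m_\pm^k=\pi^\top y_\pm^k$ thus decreases by $\pi^\top a^k$. With $\nu_k=m_+^km_-^k$,
$$\psi(y^k,M_k)\le\min\big\{4\nu_k,\ 2|M_ky^k|_1|y^0|_1\big\}.\tag{16}$$

For each node $j$ there is a vector $\varphi_j\ge0$ with $[\varphi_j]_j=0$ and $[\varphi_j^\top B]_i=\pi_i$ for $i\ne j$. Indeed, by irreducibility, deleting row and column $j$ from $I-W$ leaves a matrix with a nonnegative inverse. Choose $\tau$ such that $\varphi_j\le\tau\pi$ for all $j$.

Consider a block of $\ell$ steps, numbered from $0$. If $\nu_0=0$, then $\psi$ vanishes throughout the block. Otherwise, choose nodes $i_\pm$ with $\pi_{i_\pm}[y^0_\pm]_{i_\pm}\ge m_\pm^0/n$. There are two cases.

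*Case 1: both entries keep their strict signs for all $k<\ell$.* Then $[y_+^k]_{i_-}=0$, so
$$\varphi_{i_-}^\top y_+^{k+1}\le\varphi_{i_-}^\top y_+^k-\pi^\top M_ky_+^k.$$
The same holds with the signs exchanged. Summing gives $\sum_{k<\ell}|M_ky^k|_1\le\tau|y^0|_1$. By (16), the block contributes at most $2\tau|y^0|_1^2$.

*Case 2: for one of the signs, $[y_\pm^k]_{i_\pm}=0$ at some $k<\ell$.* The lower bound on the diagonals gives
$$0=[y_\pm^k]_{i_\pm}\ge w_0^\ell[y_\pm^0]_{i_\pm}-\sum_{j<k}[a^j]_{i_\pm}.$$
So that mass loses at least a fraction $w_0^\ell/n$, and $\nu_0-\nu_\ell\ge w_0^\ell\nu_0/n$. By (16), the block contributes at most $4\ell\nu_0\le4\ell nw_0^{-\ell}(\nu_0-\nu_\ell)$.

Sum over $N/\ell$ consecutive blocks. Since $\nu_k$ and $|y^k|_1$ are nonincreasing and $4\nu_0\le|y^0|_1^2$,
$$\sum_{k<N}\psi(y^k,M_k)\le\Big(\frac{2\tau N}\ell+\ell nw_0^{-\ell}\Big)|y^0|_1^2.$$
Take $\ell\ge4\tau/\theta$, and then a multiple $N$ of $\ell$ with $N\ge2\ell nw_0^{-\ell}/\theta$. This proves (15).

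*2) The perturbed recursion.* Split $\{0,\dots,K\}$ into windows $I_j$ that start at $jN$ and have length $N$, except possibly the last. Let $r_j=\sum_{k\in I_j}|f^k|_1$.

On $I_j$, compare $d^k$ with the unperturbed solution $y^k$ that starts at $d^{jN}$ and uses the same matrices $M_k$. Then $|d^k-y^k|_1\le r_j$, so
$$\psi(d^k,M_k)\le\psi(y^k,M_k)+4r_j|d^{jN}|_1+2r_j^2.$$
Since $\psi\ge0$, (15) also applies to a shorter window. By Young's inequality,
$$\sum_{k\in I_j}\psi(d^k,M_k)\le2\theta N|d^{jN}|_1^2+c_\theta r_j^2,$$
where $c_\theta$ denotes constants depending only on $W$ and $\theta$.

For $j\ge1$ and $k\in I_{j-1}$, we have $|d^{jN}|_1\le|d^k|_1+r_{j-1}$. Hence
$$N|d^{jN}|_1^2\le2\sum_{k\in I_{j-1}}|d^k|_1^2+2Nr_{j-1}^2.$$
If $\rho^{-4N}\le2$, the weights $\rho^{-2k}$ on two consecutive windows differ by at most a factor $2$. Using $r_j^2\le N\sum_{k\in I_j}|f^k|_1^2$ and $|y|_1\le\|y\|_\pi$, we obtain
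$$\sum_{k\le K}\rho^{-2k}\psi(d^k,M_k)\le\sum_{k\le K}\rho^{-2k}\big(8\theta\|d^k\|_\pi^2+c_\theta\|f^k\|_\pi^2\big)+c_\theta\|d^0\|_\pi^2.\tag{17}$$

*3) Conclusion.* Expanding (1) gives $\mathbb E\langle Q^k,D^k\rangle_\pi\ge\frac\delta2\mathbb E\|D^k\|_\pi^2$. For each column,
$$\pi_{\min}\langle Md,d\rangle_\pi\le|Md|_1|d|_1=(\pi^\top Md)(\pi^\top d)+\psi(d,M).$$
Sum over the columns and over $k$ with weights $\rho^{-2k}$, take expectations, and apply (17). This gives
$$\frac{\delta\pi_{\min}}2[\![D]\!]_\pi^2\le_+\Sigma+8\theta[\![D]\!]_\pi^2+c_\theta[\![\Phi]\!]^2.$$
The choice $\theta=\delta\pi_{\min}/32$ completes the proof. ∎
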